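# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF A MODIFIED SQP ALGORITHM WITH BOUNDED ITERATES UNDER THE EXTENDED MANGASARIAN–FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** B. Liu proved that an SQP algorithm with a slack variable and an $l_\infty$ penalty function has bounded multipliers, and that its primal-dual accumulation points are KKT points. The hypotheses are continuously differentiable data, the extended Mangasarian–Fromovitz constraint qualification, bounded iterates, bounded and uniformly positive definite matrices, and subproblems that eventually contain all the constraints. We give a short direct proof under the same hypotheses. One inequality for the subproblem, evaluated at two points, yields both the descent property and an explicit bound on the penalty parameter.

*AMS Mathematics Subject Classification:* 90C30, 90C55, 65K05.

*Key words and phrases:* Sequential quadratic programming, exact penalty, multiplier bound, global convergence.

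## 1. Introduction

This note concerns the inequality constrained program

$$(P)\qquad \min\ f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

with $f,g_1,\dots,g_m\in C^1(R^n)$. A pair $(x,\mu)$ is a *KKT point* of (1) if $x$ is feasible, $\mu\ge0$, $f'(x)+\sum_i\mu_ig_i'(x)=0$, and $\mu_ig_i(x)=0$ for every $i$.

At an iterate $x^k$, a sequential quadratic programming (SQP) method replaces $g_i$ by its linearization

$$\ell_i^k(d)=g_i(x^k)+\langle g_i'(x^k),d\rangle .$$

The inequalities $\ell_i^k(d)\le0$ may have no common solution. Burke and Han [5] deal with this by relaxing their right-hand sides. Another remedy is to penalize the violation inside the subproblem, as in Pantoja and Mayne [10], Jiang and Ralph [7], and Solodov [11, 12]. Liu [8] takes the second route and solves

$$\begin{array}{ll}\min\limits_{d,\,t} & \langle f'(x^k),d\rangle+\frac12\langle H^kd,d\rangle+\beta_kt\\[2pt] \text{s.t.} & \ell_i^k(d)\le t\quad (i\in I_k),\qquad t\ge0 .\end{array} \tag{2}$$

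Here $H^k$ is symmetric positive definite, $\beta_k>0$, and

$$I(x^k)\subset I_k\subset\{1,\dots,m\},\qquad I(x)=\{i\mid g_i(x)=p(x)\}, \tag{3}$$

where $p(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. The step length comes from a line search on $\psi_{\beta_k}=f+\beta_kp$.

As in [8], our standing assumption is the *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ): for every $x\in R^n$ there is $v\in R^n$ with

$$\langle g_i'(x),v\rangle<0\quad\text{whenever } g_i(x)\ge0. \tag{4}$$

Suppose that the iterates are bounded, the $H^k$ are bounded and uniformly positive definite, and $I_k=\{1,\dots,m\}$ for large $k$. The main result of [8], Theorem 2.7, states that the multipliers are then bounded and all primal-dual accumulation points are KKT points.

The main difficulty is to show that $\beta_k$ is raised only finitely often. The proof in [8] assumes the contrary, extracts a limit point, and treats feasible and infeasible limits separately. The feasible case needs a second quadratic program, whose solvability, bounded solutions and bounded multipliers must all be established. In total the theorem rests on five lemmas, and we know of no other proof of this exact statement.

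Later work on related methods also bounds the penalty parameter indirectly. Zhang, Pong and Xu [13, Theorem 4.2], who study a variant of Auslender's method [2], freeze the active set along a subsequence and contradict the constraint qualification with a limit of normalized multipliers. Bigi and Tomassini [4] also argue by contradiction.

We show that for Liu's algorithm no separate argument of this kind is needed. The usual descent estimate compares the solution $(d^k,t^k)$ of (2) with the point $(0,p(x^k))$. The same computation at a point $(w,p(x^k))$, with $w$ supplied by EMFCQ, bounds the multipliers whenever $\beta_k\|d^k\|<1$. The update rule raises $\beta_k$ only at such iterations. The resulting proof uses no auxiliary program, directional derivatives, normalized multipliers or distinction between feasible and infeasible limits. Its only subsequence is the one that defines the accumulation point.

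The ingredients are classical. Lemma 2.1 is a form of the bound on Lagrange multipliers by a Slater point; see, for example, Nedić and Ozdaglar [9]. For the passage from a Mangasarian–Fromovitz condition to a Slater condition on the relaxed linearized constraints, see Facchinei, Kungurtsev, Lampariello and Scutari [6], who build on [5]. The line search is handled by the standard argument for Armijo's rule [1], and the short last step of the proof is that of [8]. Our contribution is to combine the Slater bound with the update rule, so that it replaces Lemmas 2.1, 2.4 and 2.5 of [8].

Section 2 recalls the algorithm and proves the theorem. Section 3 records two hypotheses that the proof allows one to weaken. Our notation is as follows.

— $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $l_1$-norm.

— $E$ is the identity matrix, and $A\succeq B$ means that $A-B$ is positive semidefinite.

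— $0^{-1}=+\infty$.

## 2. Main results

### 2.1. Model of the algorithm

Minimizing over $t$ in (2) leaves a strongly convex function of $d$, so (2) has a unique solution $(d^k,t^k)$. Its constraints are affine, so Lagrange multipliers exist. Let $\mu_i^k$ be the multiplier of the $i$th constraint, and put $\mu_i^k=0$ for $i\notin I_k$. The multiplier of $t\ge0$ equals $\beta_k-\|\mu^k\|_1$, and the optimality conditions read

$$f'(x^k)+H^kd^k+\sum_i\mu_i^kg_i'(x^k)=0, \tag{5}$$

$$\mu_i^k\ge0,\qquad \ell_i^k(d^k)\le t^k,\qquad \mu_i^k\big(\ell_i^k(d^k)-t^k\big)=0\qquad(i\in I_k), \tag{6}$$

$$t^k\ge0,\qquad \|\mu^k\|_1\le\beta_k,\qquad t^k\big(\beta_k-\|\mu^k\|_1\big)=0. \tag{7}$$

**Algorithm 1** (Liu [8]).

*Initial.* Fix $x^0\in R^n$, $\beta_0,\delta_1,\delta_2>0$, $\sigma\in(0,1/2)$ and $\theta\in(0,1)$. Perform the following steps for $k=0,1,2,\dots$

*Step 1.* Select $I_k$ as in (3) and a symmetric positive definite $H^k$. Solve (2) for $d^k$, $t^k$ and $\mu^k$.

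*Step 2.* Terminate if $(d^k,t^k)=(0,0)$.

*Step 3.* Let $\gamma_k$ be the largest $\gamma\in\{1,\theta,\theta^2,\dots\}$ with

$$\psi_{\beta_k}(x^k+\gamma d^k)\le\psi_{\beta_k}(x^k)+\sigma\gamma\Delta_k, \tag{8}$$

where

$$\Delta_k=\langle f'(x^k),d^k\rangle+\tfrac12\langle H^kd^k,d^k\rangle+\beta_k\big(t^k-p(x^k)\big).$$

*Step 4.* Put $x^{k+1}=x^k+\gamma_kd^k$.

*Step 5.* Put $\beta_{k+1}=\beta_k+\delta_2$ if

$$\beta_k<\min\{\|d^k\|^{-1},\ \|\mu^k\|_1+\delta_1\}, \tag{9}$$

and $\beta_{k+1}=\beta_k$ otherwise.

In [8] there is a separate rule that sets $\gamma_k=1$ when $d^k=0$ and $t^k>0$. Step 3 already contains it. Indeed, if $d^k=0$, then $p(x^k)\le t^k$ by (3), (6) and (7), so $\gamma=1$ satisfies (8). The same inequality, together with (5) and (6), shows that termination occurs only at a KKT point. We therefore consider infinite runs. The finiteness of the line search is checked in Remark 2.3.

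### 2.2. Global convergence

The matrices are subject to the following assumption.

**(A)** *There are constants $\rho_2\ge\rho_1>0$ with $\rho_2E\succeq H^k\succeq\rho_1E$ for every $k$.*

We need one lemma.

**Lemma 2.1.** *If $w\in R^n$ and $c\ge0$ satisfy $\ell_i^k(w)\le p(x^k)-c$ for all $i$, then*

$$c\,\|\mu^k\|_1\le\langle f'(x^k)+H^kd^k,\,w-d^k\rangle+\beta_k\big(p(x^k)-t^k\big). \tag{10}$$

*Proof.* By (5) and (6), the inner product in (10) equals

$$\sum_i\mu_i^k\big(\ell_i^k(d^k)-\ell_i^k(w)\big)=\sum_i\mu_i^k\big(t^k-\ell_i^k(w)\big)\ge\|\mu^k\|_1\big(c+t^k-p(x^k)\big).$$

By (7), $\|\mu^k\|_1t^k=\beta_kt^k$ and $\|\mu^k\|_1p(x^k)\le\beta_kp(x^k)$. □

The choice $w=0$, $c=0$ is always allowed, and it gives the descent estimate

$$\Delta_k\le-\tfrac12\langle H^kd^k,d^k\rangle. \tag{11}$$

**Theorem 2.2** ([8, Theorem 2.7]). *Assume EMFCQ and (A). Let Algorithm 1 generate a bounded sequence $\{x^k\}$, with $I_k=\{1,\dots,m\}$ for all large $k$. Then $\{\mu^k\}$ is bounded, and each accumulation point of $\{(x^k,\mu^k)\}$ is a KKT point of (1).*

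*Proof.* Let $X$ be the closure of the set of iterates, which is compact. Let $L$ bound $\|f'\|$ and all the $\|g_i'\|$ on $X$. By (3), (6) and (7),

$$p(x^k)\le t^k+L\|d^k\|. \tag{12}$$

*(i) The penalty parameter is eventually constant.* Let $x\in X$, and let $w$ be a small positive multiple of the vector in (4). For each $i$, either $g_i(x)<p(x)$, or $g_i(x)=p(x)$ and $\langle g_i'(x),w\rangle<0$. So we can arrange that $\|w\|\le1$ and, for some $c>0$,

$$g_i(x)+\langle g_i'(x),w\rangle<p(x)-c,\qquad i=1,\dots,m.$$

The same $w$ and $c$ work in a neighborhood of $x$. By compactness, a single $c>0$ works on all of $X$, with $w$ depending on $x$. Hence (10) holds for every $k$, with this $c$ and some $w$ in the unit ball.

If $\beta_k$ is raised, then (9) gives $\beta_k\|d^k\|<1$, and in particular $\|d^k\|<1/\beta_0$. By (9), (10) and (12),

$$\beta_k<\delta_1+\|\mu^k\|_1\le\delta_1+\frac1c\left[\Big(L+\frac{\rho_2}{\beta_0}\Big)\Big(1+\frac1{\beta_0}\Big)+L\right]. \tag{13}$$

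This bound does not depend on $k$, and each raise adds $\delta_2$. So $\beta_k$ is eventually equal to a constant $\beta$. Then $\{\mu^k\}$ is bounded by (7), and $\{d^k\}$ is bounded by (5) and (A). From now on $k$ is so large that $\beta_k=\beta$ and $I_k=\{1,\dots,m\}$.

*(ii) The directions tend to zero.* Fix $\varepsilon>0$. The sequences $\{x^k\}$ and $\{d^k\}$ are bounded, and the gradients are uniformly continuous on bounded sets. By the mean value theorem there is a trial step $\gamma=\theta^j$, independent of $k$, such that

$$\begin{aligned} f(x^k+\gamma d^k)&\le f(x^k)+\gamma\langle f'(x^k),d^k\rangle+\gamma\varepsilon,\\ g_i(x^k+\gamma d^k)&\le(1-\gamma)g_i(x^k)+\gamma\ell_i^k(d^k)+\gamma\varepsilon\qquad(i=1,\dots,m).\end{aligned}$$

By (6), the second line implies

$$g_i(x^k+\gamma d^k)\le(1-\gamma)p(x^k)+\gamma t^k+\gamma\varepsilon\qquad(i=1,\dots,m). \tag{14}$$

The right-hand side is nonnegative, so it also bounds $p(x^k+\gamma d^k)$. Adding $\beta$ times this bound to the estimate for $f$, and using $\langle H^kd^k,d^k\rangle\ge0$, we get

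$$\psi_\beta(x^k+\gamma d^k)\le\psi_\beta(x^k)+\gamma\big(\Delta_k+(1+\beta)\varepsilon\big). \tag{15}$$

Thus $\gamma$ passes the test (8) at every iteration with

$$(1-\sigma)\Delta_k\le-(1+\beta)\varepsilon. \tag{16}$$

At such an iteration $\gamma_k\ge\gamma$ and $\Delta_k\le-\varepsilon$, so $\psi_\beta$ drops by at least $\sigma\gamma\varepsilon$. The sequence $\{\psi_\beta(x^k)\}$ is bounded, and it is nonincreasing by (8) and (11). Hence (16) holds only finitely often. Since $\varepsilon$ is arbitrary and $\Delta_k\le0$, we obtain $\Delta_k\to0$. Now (11) and (A) give $d^k\to0$.

*(iii) Passage to the limit.* For large $k$ we have $\beta<\|d^k\|^{-1}$, and yet (9) fails. So $\|\mu^k\|_1+\delta_1\le\beta$, and $t^k=0$ by (7). Let $(\bar x,\bar\mu)$ be an accumulation point of $\{(x^k,\mu^k)\}$. Taking limits in (5), (6) and (12) along the corresponding subsequence gives

$$f'(\bar x)+\sum_i\bar\mu_ig_i'(\bar x)=0,\qquad\bar\mu_i\ge0,\qquad\bar\mu_ig_i(\bar x)=0,\qquad p(\bar x)=0 .$$

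These are the KKT conditions for (1). □

**Remark 2.3.** The computation in (ii) also shows that Step 3 is finite for every $I_k$ allowed by (3), with no boundedness assumption. Fix $k$ with $d^k\ne0$ and write $\beta=\beta_k$. By (11), $\Delta_k<0$, so (16) holds for some $\varepsilon>0$. For all small $\gamma>0$, differentiability gives the estimate for $f$, and gives (14) for $i\in I_k$. For $i\notin I_k$ we have $g_i(x^k)<p(x^k)$, so (14) holds for small $\gamma$ by continuity. Hence (15) holds for all small $\gamma>0$, and so does (8).

## 3. Concluding remarks

The descent estimate (11) and the penalty bound (13) are two instances of inequality (10). The proof also shows that two hypotheses of Theorem 2.2 can be weakened, provided the others are kept.

First, EMFCQ enters only in (i), and only for $x\in X$ and $i\in I(x)$. It is therefore enough that, at each point $x$ in the closure of the iterates, some $v$ satisfies $\langle g_i'(x),v\rangle<0$ for all $i\in I(x)$. Qualification conditions of this kind are used in [2, 6, 13].

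Second, the equality $I_k=\{1,\dots,m\}$ enters only in (14). It is enough that, for a fixed $\eta>0$ and all large $k$,

$$I_k\supset\{i\mid g_i(x^k)\ge p(x^k)-\eta\}.$$

Indeed, $\{x^k\}$ and $\{d^k\}$ are bounded, so $\gamma$ in (ii) can be taken so small, independently of $k$, that each omitted constraint satisfies

$$g_i(x^k+\gamma d^k)\le p(x^k)-\eta/2\le(1-\gamma)p(x^k),$$

which implies (14). Such index sets are familiar from Pshenichnyi's linearization method; see [3, Chapter 4].

## References

1. L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math. **16** (1966), 1–3.
2. A. Auslender, *An extended sequential quadratically constrained quadratic programming algorithm for nonlinear, semidefinite, and second-order cone programming*, J. Optim. Theory Appl. **156** (2013), 183–212.
3. D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.
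4. G. Bigi and R. Tomassini, *Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization*, arXiv:2611.03920.
5. J. V. Burke and S. P. Han, *A robust sequential quadratic programming method*, Math. Programming **43** (1989), 277–303.
6. F. Facchinei, V. Kungurtsev, L. Lampariello and G. Scutari, *Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity*, arXiv:1709.03384.
7. H. Y. Jiang and D. Ralph, *Smooth SQP methods for mathematical programs with nonlinear complementarity constraints*, SIAM J. Optim. **10** (2000), 779–808.
8. B. Liu, *On the global convergence of a modified sequential quadratic programming algorithm for nonlinear programming problems with inequality constraints*, J. Appl. Math. & Informatics **29** (2011), 1395–1407.
9. A. Nedić and A. Ozdaglar, *Approximate primal solutions and rate analysis for dual subgradient methods*, SIAM J. Optim. **19** (2009), 1757–1780.
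10. J. F. A. Pantoja and D. Q. Mayne, *Exact penalty function algorithm with simple updating of the penalty parameter*, J. Optim. Theory Appl. **69** (1991), 441–467.
11. M. V. Solodov, *On the sequential quadratically constrained quadratic programming methods*, Math. Oper. Res. **29** (2004), 64–79.
12. M. V. Solodov, *Global convergence of an SQP method without boundedness assumptions on any of the iterative sequences*, Math. Programming **118** (2009), 1–12.
13. Y. Zhang, T. K. Pong and S. Xu, *An extended sequential quadratic method with extrapolation*, arXiv:2312.15604.
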